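# Benign weakly convex landscapes transfer only down to scale $d/n$: a $d^{3/2}$ sample barrier for perturbed proximal methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling can turn a strict saddle of a population objective into a local minimum of a nonsmooth empirical objective. We determine how large these minima can be and how many samples it takes to escape them by random perturbation. For weakly convex losses in dimension $d$ satisfying sub-exponential tail conditions, we show that second-order population geometry transfers, on bounded sets, at all scales above $d\log^2 n/n$. If the population is benign with dimension-free constants, then spurious minima away from the solutions have width $\widetilde O(d/n)$ and depth $\widetilde O(d^2/n^2)$. Periodically perturbed subgradient and proximal methods then reach a neighborhood of the solutions with $\widetilde O(d^{3/2})$ samples. These exponents are sharp. For each $\varepsilon\in(0,1/2)$, a penalized regression problem with Gaussian covariates and an analytic benign population traps the same methods with high probability when $n=d^{3/2-\varepsilon}$. With random initialization alone, no fixed polynomial sample size suffices. The lower bounds allow constant steps for the proximal method and require small steps for the subgradient method.

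## 1 Introduction

Given independent samples $z_1,\dots,z_n$ and a loss $f$, consider the population and empirical objectives on $\mathbb R^d$,
$$F(x)=\mathbb E f(x,z)\qquad\text{and}\qquad F_n(x)=\frac1n\sum_{i=1}^n f(x,z_i).$$
Call $F$ benign if each of its critical points is a global minimizer or a strict saddle. For smooth losses with light tails and nondegenerate critical points, $O(d\log d)$ samples preserve the critical points and their types [2]. Gradient descent on $F_n$ then avoids the saddles, either through random initialization [3] or through occasional random perturbations [4].

Both algorithmic guarantees have weakly convex analogues [5, 6]. However, Wang, Díaz, and Jiang [1] showed that the statistical step fails. In robust phase retrieval, with $d\ge4$ fixed and $n\to\infty$, sharp local minima appear near the population saddles with probability bounded away from zero. In their experiments, these minima rarely stop the algorithm. They ask what geometry explains this, under what conditions transfer holds, and what happens when $d$ and $n$ grow together. We address these issues through the following question.

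> *How much of a benign landscape survives sampling, and is it enough for saddle-escaping methods?*

The answer is governed by the length $d/n$. Second-order geometry survives above this scale. In high dimensions, what happens below it can raise the sample complexity by a polynomial factor.

**What transfers.** Our positive results need only weak convexity and sub-exponential tails of the loss (Assumption 2.1). No composite or piecewise structure is assumed.

1. (**Second-order transfer**) Around each point of a bounded region, the graph of $\partial F_n$ is a tilted copy of the graph of $\partial F$, up to an error that is negligible at scales much larger than $d\log^2n/n$. If $F$ is quantitatively benign (Assumption 2.2), every spurious minimum away from the solutions has width $\widetilde O(d/n)$ and depth $\widetilde O(d^2/n^2)$.
2. (**Sufficient sample size**) Under the same two assumptions, the periodically perturbed subgradient and proximal methods reach a prescribed neighborhood of the solutions with $\widetilde O(d^{3/2})$ samples.

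**What does not transfer.** Our negative results concern problems that satisfy both assumptions with constants independent of $d$.

3. (**Necessary sample size**) For each $\varepsilon\in(0,1/2)$, there is a problem that, with $n=d^{3/2-\varepsilon}$, has a spurious minimum of width $\Omega(d/n)$ and depth $\Omega(d^2/n^2)$. With high probability, it holds these methods through $\exp(d^\varepsilon)$ perturbations. For the subgradient method, we require steps of size at most $d^{-\varepsilon}$.
4. (**Random initialization**) For each $A\ge2$, there is a problem on which the unperturbed methods, started at a random unit vector, fail with high probability given $d^A$ samples. For the subgradient method, we require steps of size at most $\log^{-5}d$.

**Intuition.** Consider two predictors $\langle b,\beta\rangle\pm\langle a,\theta\rangle$ of a response $Y$, with shared coefficients $\beta$. The average of their absolute errors is
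$$\max\{|Y-\langle b,\beta\rangle|,\ |\langle a,\theta\rangle|\}.$$
At $\theta=0$, fitting $\beta$ is a least absolute deviation problem, and its solution interpolates on the order of $d$ samples. Each interpolated sample adds a kink $|\langle a_i,\theta\rangle|/n$. Together they add roughly $(d/n)\|\theta\|$, which overrides negative curvature within distance $d/n$. A random unit perturbation moves only about $d^{-1/2}$ along a given direction of negative curvature. The two lengths agree when $n=d^{3/2}$.

**Outline.** After discussing related work, we state our assumptions and the algorithm in Section 2. Section 3 contains the results, Section 4 explains the ideas behind them, and Section 5 discusses limitations. The proofs are in the appendix.

### Related work

**Population-to-empirical transfer.** The smooth theory is due to Mei, Bai, and Montanari [2]. For weakly convex losses, Davis and Drusvyatskiy [7] proved graphical convergence of subdifferentials at the rate $\widetilde O(\sqrt{d/n})$. Uniform convergence holds under additional structure [8] and fails in general [9]. These are first-order statements. Theorem 3.1 shows that the error of order $\sqrt{d/n}$ is locally a constant tilt, so it can be read as a uniform relative of the Bahadur representation for convex M-estimators [11]. Its proof builds on the observation of Carmon, Livni, and Yehudayoff [10] that Bregman divergences concentrate multiplicatively, which they used at a minimizer of a convex risk.

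**Nonsmooth landscapes.** The closest work is [1], which discovered that sampled kinks create minima at population saddles. That result concerns existence in fixed dimension. Ours concern the size of such minima and their effect on algorithms as the dimension grows.

**Algorithmic guarantees.** Davis, Díaz, and Drusvyatskiy [6] analyzed perturbed descent on the Moreau envelope and allowed gradient errors of order $d^{-1/2}$, up to logarithms. Combining their analysis with the rate in [7] calls for $n\gtrsim d^2$. We adapt the coupling argument of [4, 6] to reach $d^{3/2}$. Jin, Liu, Ge, and Jordan [12] instead smooth the empirical objective, an approach to which our lower bounds do not apply. Cai, Lai, and Li [13] proved convergence of the subgradient method to critical points of several robust recovery problems. Our last construction places one saddle after another, an idea used in [14] to slow down gradient descent.

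## 2 Preliminaries

**Basic notation.** We write $\mathbb B(x,r)$ for a closed Euclidean ball and set $\mathbb B_r=\mathbb B(0,r)$. The sub-exponential norm is $\|X\|_{\psi_1}=\inf\{t>0:\mathbb Ee^{|X|/t}\le2\}$. The symbol $\widetilde O$ hides logarithms. Throughout, $n\ge d\ge3$ and
$$\Delta=\frac{d\log^2n}{n}.$$

**Nonsmooth analysis.** A function $\psi$ is $\rho$-weakly convex if $\psi+\frac\rho2\|\cdot\|^2$ is convex. We denote the graph of its subdifferential by $\operatorname{gph}\partial\psi$. For $0<\lambda<1/\rho$, the Moreau envelope $\psi^\lambda(x)=\min_y\{\psi(y)+\|y-x\|^2/(2\lambda)\}$ is $C^1$. The minimizer, called the proximal point, is $(1-\lambda\rho)^{-1}$-Lipschitz in $x$. Moreover (see, e.g., [5]),
$$g=\nabla\psi^\lambda(x)\iff g\in\partial\psi(x-\lambda g).\tag{2.1}$$
In this case $x-\lambda g$ is the proximal point, and $\|g\|\le(1-\lambda\rho)^{-1}\operatorname{dist}(0,\partial\psi(x))$. We set $\psi^0=\psi$.

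**Assumption 2.1 (Losses).** The loss is jointly measurable and integrable in $z$ for each $x$. There are constants $L,R\ge1$ for which the following hold.

1. (**Weak convexity**) There is a random matrix $Q_z\succeq0$ such that $x\mapsto f(x,z)+\frac12\langle Q_zx,x\rangle$ is convex, and $\|\langle Q_zu,u\rangle\|_{\psi_1}\le L$ for all unit vectors $u$.
2. (**Increments**) $\|f(x,z)-f(y,z)\|_{\psi_1}\le L\|x-y\|$ for all $x,y\in\mathbb B_{R+3}$.

In particular, $F$ is $L$-weakly convex, and it is $L$-Lipschitz on $\mathbb B_{R+3}$. Robust phase retrieval with a Gaussian measurement $a$ satisfies the assumption with $Q_z=2aa^\top$ and $L$ independent of $d$.

**Assumption 2.2 (Benign population).** Fix $\lambda\in[0,1/(4L)]$ and let $\Phi=F^\lambda$. There are a closed target set $\mathcal G$, a level $\Phi_0$, and $\gamma\in(0,1]$ such that $\mathcal X=\{\Phi\le\Phi_0+1\}\subset\mathbb B_{R-2}$. For every $x\in\mathcal X\setminus\mathcal G$, the gradient $\nabla\Phi$ exists and is $\gamma^{-1}$-Lipschitz on $\mathbb B(x,\gamma)$, and one of the following holds.

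1. (**Large gradient**) $\|\nabla\Phi(x)\|\ge\gamma$.
2. (**Strict saddle**) The Hessian $\nabla^2\Phi$ exists and is $\gamma^{-1}$-Lipschitz on $\mathbb B(x,\gamma)$, and $\nabla^2\Phi(x)$ has an eigenvalue at most $-\gamma$.

One should think of $\mathcal G$ as a small neighborhood of the global minimizers. Taking $\lambda>0$ allows $F$ to be nonsmooth at its saddles. Indeed, an active strict saddle of $F$ is a $C^2$ strict saddle of $F^\lambda$ [5], and local Lipschitz continuity of the Hessian is the standing hypothesis in [6].

**The algorithm.** A *direction* at $x$ is a vector $g\in\partial F_n(x-\lambda g)$. Given a step size $\eta$, a radius $r$, and an integer $K$, one *epoch* maps a point $x$ to $y_K$, where
$$y_0=x+r\xi,\qquad y_{j+1}=y_j-\eta g_j,\qquad g_j\text{ is a direction at }y_j.\tag{2.2}$$
Here $\xi$ is a fresh uniformly random unit vector, and directions are selected measurably. The method repeats epochs from an initial point $x_0$. We call $T=K\eta$ the duration of an epoch. For $\lambda=0$, this is the perturbed subgradient method. For $\lambda>0$, it is the perturbed proximal method, a periodic version of the schemes in [4, 6].

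## 3 The second-order landscape of weakly convex empirical risks

### 3.1 Transfer above the scale $d/n$

Our first result assumes neither that $F$ is smooth nor that it is benign. It is proved in Appendix A.

**Theorem 3.1 (Second-order graphical convergence).** Under Assumption 2.1, there are $c,C>0$ depending only on $(L,R)$ such that, if $\Delta\le c$, the following holds with probability at least $1-C/n$.

The function $F_n$ is $2L$-weakly convex, and its subgradients on $\mathbb B_R$ have norm at most $2L$. For every $x\in\mathbb B_R$ and $v\in\partial F_n(x)$, there is a vector $s$ with $\|s\|\le C\sqrt\Delta$ such that all $y\in\mathbb B_R$ and $w\in\partial F_n(y)$ satisfy
$$\operatorname{dist}\big((y,w-s),\operatorname{gph}\partial F\big)\le C\big(\Delta^{1/4}t^{3/4}+\Delta\big),\qquad t=\|y-x\|+\|w-v\|.\tag{3.1}$$

The right side of (3.1) is small compared with $t$ whenever $t\gg\Delta$. Thus curvature transfers at these scales, which has the following two consequences. Their proofs are in Appendix B.

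**Corollary 3.2 (Spurious minima are narrow and shallow).** Under Assumptions 2.1 and 2.2, there are $c,C>0$ depending only on $(L,R,\gamma)$ such that, if $\Delta\le c$, the following holds with probability at least $1-C/n$. Every critical point $x\in\mathcal X\setminus\mathcal G$ of $F_n$ is the starting point of a $2$-Lipschitz path $\pi$ with
$$F_n(\pi(t))\le F_n(x)+C\Delta t-\tfrac\gamma4t^2\qquad\text{for }0\le t\le8C\Delta/\gamma.$$
In particular, a better point lies within distance $O(\Delta)$, behind a barrier of height $O(\Delta^2)$.

**Theorem 3.3 (Sufficient sample size).** Under Assumptions 2.1 and 2.2, there are $c,C>0$ depending only on $(L,R,\gamma)$ with the following property. Suppose $\Phi(x_0)\le\Phi_0$ and
$$\eta\le c,\qquad T\ge C\log d,\qquad r=T^{-4},\qquad n\ge d^{3/2}\,T^9\log^2n.$$
Then, with probability at least $1-C/n-e^{-T}$, the method (2.2) visits $\mathcal G$ within $CT^3$ epochs.

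With constant steps and $T\asymp\log d$, this uses $O(d^{3/2}\log^{11}d)$ samples and $O(\log^4d)$ iterations.

### 3.2 Trapping below the scale $d/n$

Write $x=(\beta,\theta)\in\mathbb R^p\times\mathbb R^k$, where $k=\lfloor d/C_0\rfloor$ and $p=d-k$. Fix a unit vector $u_\star\in\mathbb R^k$ and $\kappa\in(0,1/16]$. A sample $z=(a,b,Y)$ follows the symmetric mixed regression model
$$Y=\varsigma\sqrt{1-\kappa}\,\langle a,u_\star\rangle+\sqrt\kappa\,\zeta.$$
Here $a\sim N(0,I_k)$, $b\sim N(0,I_p)$, $\zeta\sim N(0,1)$, and the uniform sign $\varsigma$ are independent. Thus $b$ is a vector of irrelevant covariates. We use the loss
$$f(x,z)=\max\{|Y-\langle b,\beta\rangle|,\,|\langle a,\theta\rangle|\}+\frac\tau2\|\beta\|^2+\kappa e^{-\|\theta\|^2/2}.\tag{3.2}$$
The last term is a weak repulsion between the two predictors described in the introduction. The constants $C_0\ge4$ and $\tau\in(0,1/2)$ are universal and are fixed in Appendix C, which contains the proofs for this subsection.

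**Proposition 3.4 (Population landscape).** The population objective of (3.2) is analytic and has exactly three critical points, all nondegenerate. They are a strict saddle at $0$ and two global minimizers $\pm x_\star=(0,\pm m_\star u_\star)$, where $m_\star>0$ depends only on $\kappa$.

Moreover, for any $r_0>0$, Assumptions 2.1 and 2.2 hold for all $\lambda\in[0,1/(4L)]$, with $\mathcal G=\mathbb B(x_\star,r_0)\cup\mathbb B(-x_\star,r_0)$, $\Phi_0=\max_{\mathbb B_1}F$, and $(L,R,\gamma)$ depending only on $(\kappa,r_0)$.

**Theorem 3.5 (Necessary sample size).** For each $\varepsilon\in(0,1/2)$, there are $\kappa,c,C>0$ with the following property. Let $d\ge C$ and $d\log^3d\le n\le d^{3/2-\varepsilon}$. Run (2.2) on the loss (3.2) with $0\le r\le1$, $T\ge C\log d$, and either
$$0<\eta\le\lambda\le1,\qquad\text{or}\qquad\lambda=0\ \text{ and }\ 0<\eta\le d^{-\varepsilon}.$$
Draw $x_0$, independently of the data, from any rotation-invariant law on $\mathbb B_1$. Then the following hold with probability at least $1-1/d$.

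1. (**Spurious minimum**) There is a point $\hat x=(\hat\beta,0)$ with $F_n(\hat x)\ge\inf F_n+c$ and
$$F_n(x)\ge F_n(\hat x)+c\|x-\hat x\|^2\qquad\text{whenever }\|x-\hat x\|\le c\,d/n.$$
2. (**No progress**) Each of the first $\exp(d^\varepsilon)$ epochs ends within distance $d/n$ of $\hat x$, and all of their iterates satisfy $|\langle\theta,u_\star\rangle|\le d/n$.

Part 1 shows that Corollary 3.2 is sharp up to logarithms. Part 2 includes parameter choices for which Theorem 3.3 succeeds. Hence the worst-case sample exponent is exactly $3/2$, both for the perturbed proximal method and for the perturbed subgradient method with polynomially small steps. Without perturbations, there is no finite exponent.

**Theorem 3.6 (Random initialization).** For each $A\ge2$, there are $c,C>0$ and a family of losses on $\mathbb R^{d+1}$, $d\ge C$, with the following properties.

1. The population objective is $C^\infty$ and has seven critical points, all nondegenerate: four global minimizers and three strict saddles. Assumptions 2.1 and 2.2 hold as in Proposition 3.4, with constants independent of $d$.
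2. Let $d\log^3d\le n\le d^A$ and $r=0$. Suppose that either $0<\eta\le\lambda\le1$, or $\lambda=0$ and $0<\eta\le\log^{-5}d$. Start from a uniformly random unit vector. With probability at least $1-1/d$, no iterate ever comes within distance $c$ of a population minimizer.

## 4 Proof strategy

**Kinks of a weakly convex loss cannot cancel.** After adding a quadratic, each loss is convex. Its Bregman divergence between points at distance $t$ is nonnegative and has sub-exponential norm $O(t)$. Near the points of interest, its mean is only $O(t^2)$. The sample average of such a variable has error $o(t^2)$, uniformly over a net, once $t\gg\Delta$. A variational argument in the style of Brøndsted and Rockafellar [15] turns this into (3.1).

**The tilt cancels between coupled runs.** To leave a saddle, we compare two runs whose perturbations differ by about $r/\sqrt d$ along a direction of negative curvature. The tilt $s$ is common to both, so their difference sees an error of order $\Delta$ rather than $\sqrt\Delta$. The runs separate when $\Delta\ll d^{-1/2}$, up to logarithms.

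**A slab that points toward the trap.** For (3.2), we show that negative subgradients point toward $\hat x$ throughout a bounded slab $|\langle\theta,u_\star\rangle|\lesssim d/n$. A union bound would lose a logarithm here, which the argument cannot afford. We instead compare the law of the residuals and multipliers of the fit $\hat\beta$ with a product Gaussian law. This change of variables plays the role that the Kac–Rice formula plays in [1].

**Staying in the slab.** The loss is even in $\theta$ and $\kappa$-weakly convex. Hence the signal coordinate at time $t$ is essentially an odd, $e^{O(\kappa t)}$-Lipschitz function of the perturbation. By concentration on the sphere, it has size $e^{O(\kappa t)}/\sqrt d$. For small $\kappa$, this stays below $d/n$ during the time $O(\log d)$ needed to reach the trap.

## 5 Conclusion and limitations

Under light tails, weak convexity confines sampling artifacts near strict saddles to the scale $\widetilde O(d/n)$. This is enough for periodic perturbations once $n$ exceeds $d^{3/2}$ by logarithmic factors, and the exponent cannot be lowered.

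Our lower bounds concern the full-batch methods (2.2). They do not cover smoothing, minibatching, noise injected at every step, or the subgradient method with steps of constant size. The conditioning of the hard problems depends on $\varepsilon$ or $A$, and we do not claim that robust phase retrieval is one of them. The upper bound guarantees a visit to the target set, leaving local convergence to problem-specific arguments. We have not optimized its logarithmic factors.

## Appendix

Appendix A proves the transfer theorem, and Appendix B derives its consequences. Appendix C proves the lower bounds. Appendix D contains two auxiliary probabilistic lemmas. The constants $c,C$ may change from line to line.

## A Proof of Theorem 3.1

Constants here depend only on $(L,R)$. Put $h_z(x)=f(x,z)+\frac12\langle Q_zx,x\rangle$. Let $H,H_n$ be the population and sample means of $h_z$, and let $Q,Q_n$ be those of $Q_z$.

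**Step 1: Smoothing at a negligible scale.** Since $Q_z\succeq0$, Assumption 2.1 gives $\|h_z(x)-h_z(y)\|_{\psi_1}\le C\|x-y\|$ on $\mathbb B_{R+3}$. By the entropy bound for $\psi_1$ increments [18, Corollary 2.2.5], the oscillation of $h_z$ on this ball has mean at most $Cd$. By convexity, the oscillation bounds the Lipschitz constant $\ell_z$ of $h_z$ on $\mathbb B_{R+2}$. Thus, with probability at least $1-C/n$, both the population and sample means of $\ell_z$ are at most $n^2$.

Let $\tilde h_z(x)$ be the average of $h_z$ over $\mathbb B(x,n^{-4})$, and denote its means by $\tilde H,\tilde H_n$. The function $\tilde h_z$ is convex and $C^1$. The divergence theorem gives
$$\nabla\tilde h_z(x)=dn^4\,\mathbb E_\xi[h_z(x+n^{-4}\xi)\xi],$$
with $\xi$ uniform on the sphere. Hence, on $\mathbb B_{R+1}$, the gradients of $\tilde H$ and $\tilde H_n$ are $n^7$-Lipschitz, and
$$|\tilde H-H|\le\Delta^2,\qquad|\tilde H_n-H_n|\le\Delta^2.\tag{A.1}$$
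By Jensen's inequality, $\tilde h_z$ inherits the increment bound. By Fatou's lemma, $\|\langle\nabla\tilde h_z(x),u\rangle\|_{\psi_1}\le C\|u\|$.

**Step 2: Concentration.** The Bregman divergence
$$\tilde h_z(y)-\tilde h_z(x)-\langle\nabla\tilde h_z(x),y-x\rangle$$
is nonnegative and has $\psi_1$ norm at most $C\|y-x\|$. Let $D(x,y)$ and $D_n(x,y)$ be its means, which are $Cn^7$-Lipschitz. Apply Lemma D.1 with $u=Cd\log n$ to all pairs in an $n^{-10}$-net of $\mathbb B_{R+1}$. Outside an event of probability $C/n$, all $x,y\in\mathbb B_{R+1}$ and $\sigma\in(0,1]$ satisfy
$$\begin{aligned}|D_n-D|(x,y)&\le\sigma D(x,y)+C\Delta\big(\|y-x\|+\Delta\big)/\sigma\\&\le\sigma\big(D(x,y)+\|y-x\|^2\big)+C\Delta^2/\sigma^3.\end{aligned}\tag{A.2}$$
Bernstein's inequality, applied on the same net and on a $1/4$-net of unit vectors, similarly gives
$$\sup_{\mathbb B_{R+1}}\|\nabla\tilde H_n-\nabla\tilde H\|\le C\sqrt\Delta,\qquad\|Q_n-Q\|_{\rm op}\le C\sqrt\Delta.\tag{A.3}$$
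In particular, $F_n$ is $2L$-weakly convex. The remaining steps are deterministic.

**Step 3: Choosing the tilt.** Fix $x\in\mathbb B_R$ and $v\in\partial H_n(x)$. Let $x'$ minimize $\tilde H_n-\langle v,\cdot\rangle+\frac12\|\cdot-x\|^2$ over $\mathbb B(x,1)$. The subgradient inequality and (A.1) give $\|x'-x\|\le2\Delta$. Hence $x'$ is an interior point, and $v':=\nabla\tilde H_n(x')=v-(x'-x)$.

Set $s_0=v'-\nabla\tilde H(x')$. By (A.3), $\|s_0\|\le C\sqrt\Delta$. It follows that $\|v\|\le C$, and this bound holds for every subgradient of $H_n$ on $\mathbb B_R$. Define
$$\phi_n=H_n-\tilde H_n(x')-\langle v',\cdot-x'\rangle,\qquad\phi=H-\tilde H(x')-\langle v'-s_0,\cdot-x'\rangle.$$
By (A.1) and (A.2), on $\mathbb B_{R+1}$ we have
$$|\phi_n-\phi|\le\sigma\big(\phi+\|\cdot-x'\|^2\big)+C\Delta^2/\sigma^3.\tag{A.4}$$

**Step 4: From values to graphs.** Let $y\in\mathbb B_R$ and $w\in\partial H_n(y)$. Put
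$$t_0=\|y-x\|+\|w-v\|+4\Delta,\qquad\sigma=\sqrt{\Delta/t_0}\le\tfrac12,\qquad\omega=\Delta^{1/4}t_0^{3/4}.$$
Then $t_0\le C$ and $\sigma t_0^2=\Delta^2/\sigma^3=\omega^2$. The vector $q=w-v'$ belongs to $\partial\phi_n(y)$, and both $\|q\|$ and $\|y-x'\|$ are at most $t_0$. Therefore
$$\phi_n(y)\le\phi_n(x')+\langle q,y-x'\rangle\le2t_0^2.$$
Now (A.4) gives first $\phi(y)\le Ct_0^2$, and then $(1+\sigma)\phi(y)\le\phi_n(y)+C\omega^2$. For $y'\in\mathbb B(y,1)$, another use of (A.4) yields
$$\begin{aligned}(1+\sigma)\phi(y')&\ge\phi_n(y')-\|y'-y\|^2-C\omega^2\\&\ge(1+\sigma)\phi(y)+\langle q,y'-y\rangle-\|y'-y\|^2-C\omega^2.\end{aligned}$$

Choose $y'$ to minimize $(1+\sigma)\phi-\langle q,\cdot\rangle+2\|\cdot-y\|^2$ over $\mathbb B(y,1)$. The last display gives $\|y'-y\|\le C\omega<1$. Consequently,
$$q'=\frac{q-4(y'-y)}{1+\sigma}\in\partial\phi(y'),\qquad\|q'-q\|\le\sigma t_0+C\omega\le C\omega.$$
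Thus $(y',q'+v'-s_0)\in\operatorname{gph}\partial H$ lies within $C\omega$ of $(y,w-s_0)$.

**Step 5: Removing the quadratic.** Given $(x,v)$ and $(y,w)$ as in the theorem, apply Steps 3 and 4 to $(x,v+Q_nx)$ and $(y,w+Q_ny)$. Here $t_0\le C(t+\Delta)$. Since $\partial H(y')=\partial F(y')+Qy'$, the point $(y,w+(Q_n-Q)y-s_0)$ is within $C\omega$ of $\operatorname{gph}\partial F$.

Set $s=s_0-(Q_n-Q)x$. The remaining error is at most $C\sqrt\Delta\,t\le C\Delta^{1/4}t^{3/4}$, which proves (3.1). Finally, taking $(y,w)=(x,v)$ gives $\|v\|\le L+C\sqrt\Delta\le2L$. ∎

## B Proofs of Corollary 3.2 and Theorem 3.3

Constants here depend only on $(L,R,\gamma)$. We assume $\Delta\le c$ and work on the event of Theorem 3.1. By the facts following (2.1), $\Phi$ is $2L$-Lipschitz on $\mathbb B_R$. Every direction $g$ at $y\in\mathbb B_{R-1}$ satisfies $\|g\|\le4L$, so $y-\lambda g\in\mathbb B_R$.

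**Lemma B.1.** Let $x\in\mathcal X\setminus\mathcal G$ and $\sqrt\Delta\le\varrho\le\gamma/2$. Let $g,g'$ be directions at $y,y'\in\mathbb B(x,\varrho)$. Then $\|g-\nabla\Phi(y)\|\le C\sqrt\Delta$. If the strict saddle alternative holds at $x$, then also
$$\|g'-g-\nabla^2\Phi(x)(y'-y)\|\le C\varrho\|y'-y\|+C\Delta\varrho^{-3}.\tag{B.1}$$

*Proof.* Apply Theorem 3.1 to the base pair $(y-\lambda g,g)$ and the second pair $(y'-\lambda g',g')$. Here $t\le2(\|y'-y\|+\|g'-g\|)\le C$. We obtain $(\bar y,\bar w)\in\operatorname{gph}\partial F$ close to $(y'-\lambda g',g'-s)$.

The point $\bar y+\lambda\bar w$ is within $C\Delta^{1/4}$ of $y'$, so it is interior to $\mathbb B(x,\gamma)$, and $\bar w=\nabla\Phi(\bar y+\lambda\bar w)$. Lipschitz continuity of $\nabla\Phi$ gives
$$\|g'-s-\nabla\Phi(y'-\lambda s)\|\le C(\Delta^{1/4}t^{3/4}+\Delta).$$
The same bound holds for $(y,g)$ with $t=0$, which proves the first claim.

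Subtract the two bounds and use Young's inequality $\Delta^{1/4}t^{3/4}\le\sigma t+\Delta/\sigma^3$. Taking $\sigma$ to be a small constant shows that $t\le C(\|y'-y\|+\Delta)$. Taking $\sigma=\varrho$, and using the Lipschitz Hessian together with $\|s\|\le C\varrho$, then gives (B.1). ∎

**Proof of Corollary 3.2.** Since $x$ is critical, $0$ is a direction at $x$. Lemma B.1 gives $\|\nabla\Phi(x)\|<\gamma$, so the strict saddle alternative holds. Let $u$ be a unit eigenvector for the least eigenvalue of $\nabla^2\Phi(x)$.

Fix a small constant $\varrho$ in (B.1). For $0\le t\le\varrho$, every direction $g$ at $x+tu$ satisfies $\langle g,u\rangle\le C\Delta-\gamma t/2$. Integrating gives
$$F_n^\lambda(x+tu)\le F_n(x)+C\Delta t-\gamma t^2/4.$$
Let $\pi(t)$ be the proximal point of $x+tu$, or $x+tu$ itself if $\lambda=0$. This path is $2$-Lipschitz, starts at $x$, and satisfies $F_n(\pi(t))\le F_n^\lambda(x+tu)$. Finally, $8C\Delta/\gamma\le\varrho$ when $c$ is small. ∎

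**Proof of Theorem 3.3.** Set $\varrho=c_1/T$ and $N=\lceil C_1T^3\rceil$. We choose $c_1$ small, then $C_1$ large, and finally the constant in $T\ge C\log d$. The hypothesis reads $\Delta\le T^{-9}d^{-1/2}$. Stop the method when it first visits $\mathcal G$.

*Few epochs can move.* For $y_j\in\mathcal X\setminus\mathcal G$ and $\eta\le\gamma/(4L)$, the descent lemma and Lemma B.1 give
$$\Phi(y_{j+1})\le\Phi(y_j)-\tfrac\eta4\|g_j\|^2+C\eta\Delta.$$
A perturbation raises $\Phi$ by at most $2Lr$. Over $N$ epochs, the error terms total at most $N(2Lr+CT\Delta)\le1$. By induction, the iterates stay in $\mathcal X$, and the sum of all the terms $\eta\|g_j\|^2$ is at most $4(4LR+1)$.

Say that an epoch with input $x$ *moves* if it visits $\mathcal G$ or leaves $\mathbb B(x,\varrho)$. By Cauchy–Schwarz, leaving this ball contributes at least $(\varrho-r)^2/T\ge c_1^2/(4T^3)$ to the sum. For large $C_1$, fewer than $N/8$ epochs can therefore move unless $\mathcal G$ is visited.

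*Each epoch moves with probability at least $1/4$.* Fix an input $x\in\mathcal X\setminus\mathcal G$. Suppose first that $\|\nabla\Phi(x)\|\ge\gamma$. If the epoch did not move, every $g_j$ would be within $\gamma/2$ of $\nabla\Phi(x)$. Then $\|y_K-y_0\|\ge\gamma T/2>2\varrho$, a contradiction.

Otherwise, let $M=\nabla^2\Phi(x)$ have least eigenvalue $-\mu\le-\gamma$, with unit eigenvector $u$. The density of $\langle\xi,u\rangle$ is at most $\sqrt{d/(2\pi)}$, so $|\langle\xi,u\rangle|\ge1/(2\sqrt d)$ with probability at least $1/2$. Pair each such $\xi$ with its reflection $\xi-2\langle\xi,u\rangle u$, and suppose that neither run moves.

The difference $w_j$ between the two runs starts parallel to $u$, with $\|w_0\|\ge r/\sqrt d$. In particular, $\Delta\varrho^{-3}\le\varrho\|w_0\|$. By (B.1),
$$\|w_{j+1}-(I-\eta M)w_j\|\le C\eta\varrho\,(\|w_j\|+\|w_0\|).$$
Put $\chi=1+\eta\mu=\|I-\eta M\|_{\rm op}$. For small $c_1$, induction on $j\le K$ gives
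$$\|w_j-\chi^jw_0\|\le3C\varrho T\chi^j\|w_0\|\le\tfrac12\chi^j\|w_0\|.$$
Hence $\|w_K\|\ge\frac12e^{\gamma T/2}r/\sqrt d>2\varrho$, again a contradiction. At least one run in each pair moves, which proves the claim.

By the Azuma–Hoeffding inequality, the probability of completing $N$ epochs without visiting $\mathcal G$ is at most $e^{-N/32}\le e^{-T}$. ∎

## C Proofs of the lower bounds

Write $m=m(x)=\langle\theta,u_\star\rangle$, $\theta_\perp=\theta-mu_\star$, and $\varphi(\theta)=e^{-\|\theta\|^2/2}$. Note that $-I\preceq\nabla^2\varphi\preceq I$. Let $G_n=F_n-\kappa\varphi$ be the convex part of the empirical objective, and set
$$\delta=p/n\in[d/(2n),\,d/n].$$

### C.1 Proof of Proposition 3.4

Let $c_0=\sqrt{2/\pi}$. The identity $2\max\{|s|,|t|\}=|s+t|+|s-t|$ gives
$$F(x)=\frac{c_0}2(D_++D_-)+\frac\tau2\|\beta\|^2+\kappa\varphi(\theta),\qquad D_\pm^2=\kappa+\|\beta\|^2+\big\|\theta\pm\sqrt{1-\kappa}\,u_\star\big\|^2.$$
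This function is analytic and coercive. With $W=\frac12(D_+^{-1}+D_-^{-1})$, we have
$$\nabla_\beta F=(c_0W+\tau)\beta,\qquad\nabla_{\theta_\perp}F=(c_0W-\kappa\varphi)\theta_\perp.$$
At $\beta=0$, Jensen's inequality gives $W\ge(1+\|\theta\|^2)^{-1/2}\ge\varphi$. Thus every critical point has $\beta=0$ and $\theta_\perp=0$. On this axis, the Hessian is block diagonal, and its $\beta$ and $\theta_\perp$ blocks are positive definite.

Along the axis, write $F=\psi(m)=\psi_0(m)+\kappa e^{-m^2/2}$. Then
$$\psi_0''=\tfrac12c_0\kappa(D_+^{-3}+D_-^{-3})>0,\qquad\psi_0''(0)=c_0\kappa.$$
The function $s\mapsto(\kappa+s^2)^{-3/2}$ is convex for $s\ge\sqrt\kappa/2$. Since $\kappa\le1/16$, the even function $\psi_0''$ is therefore convex on $[-0.8,0.8]$, and hence nondecreasing on $[0,0.8]$.

It follows that $\psi''$ is strictly increasing on $[0,0.8]$, with $\psi''(0)=(c_0-1)\kappa<0$. For $m\ge0.8$, we have $\psi'(m)\ge(0.8c_0-e^{-1/2})\kappa>0$. So $\psi'$ has exactly one positive zero $m_\star$, and $\psi''(m_\star)>0$. This classifies the critical points.

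Assumption 2.1 holds with $Q_z=\kappa I$ and $L=O(R)$. Next, $F$ is a fixed analytic function of $(\|\beta\|^2,\|\theta_\perp\|^2,m)$. Its first three derivatives are therefore bounded on each ball independently of $d$, and $\|\nabla F\|$ depends only on these three numbers. Compactness in these variables gives Assumption 2.2 for $\lambda=0$.

For $0<\lambda\le1$, the map $x\mapsto x'=x+\lambda\nabla F(x)$ fixes the critical points and has a $2$-Lipschitz inverse. Moreover,
$$\Phi(x')\ge F(x),\qquad\nabla\Phi(x')=\nabla F(x),\qquad\nabla^2\Phi(x')=\nabla^2F(x)\big(I+\lambda\nabla^2F(x)\big)^{-1}.$$
The same conclusion follows, uniformly in $\lambda$. ∎

### C.2 Growth around the trap

All constants in this subsection are universal. In particular, they do not depend on $\kappa$. Let $B$ be the matrix with rows $b_i$, and let $\mathbf Y=(Y_i)$. These are independent and have independent standard Gaussian entries. Define
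$$\hat\beta=\operatorname*{argmin}_\beta\ \frac1n\|\mathbf Y-B\beta\|_1+\frac\tau2\|\beta\|^2,\qquad\hat x=(\hat\beta,0),\qquad\mathcal E(x)=G_n(x)-G_n(\hat x).$$

**Proposition C.1.** There are $C_0$, $\tau$, and $0<c_\star\le\min\{\tau/2,1/16\}$ such that, for $d\ge C$ and $n\ge Cd$, the following holds with probability at least $1-Ce^{-cd}$. We have $\|\hat\beta\|\le C\sqrt\delta$, and
$$\mathcal E(x)\ge2c_\star\big(\|\beta-\hat\beta\|^2+\|\theta_\perp\|^2+\kappa m^2+\sqrt\kappa\,\delta\|\theta\|\big)\qquad\text{if }\|\theta\|\le32.\tag{C.1}$$
Moreover, $\mathcal E(x)\ge\tau$ whenever $\|x-\hat x\|\ge25$.

*Proof.* **Step 1: A good event.** Let $\Omega$ be the event
$$\|B\|_{\rm op}\le3\sqrt n,\qquad\|\mathbf Y\|\le2\sqrt n,\qquad\|B^\top\mathbf Y\|\le4\sqrt{np},\qquad\|\hat\beta\|\le C\sqrt\delta.$$
We claim that $\mathbb P(\Omega)\ge1-Ce^{-cp}$, with constants independent of $\tau$. The first three bounds are standard.

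For the last, the centered version of $\beta\mapsto\frac1n(\|\mathbf Y-B\beta\|_1-\|\mathbf Y\|_1)$ has sub-Gaussian increments of size $C\|\beta-\beta'\|/\sqrt n$. By Dudley's tail bound [17, Theorem 8.1.6], its absolute value is at most $Ct\sqrt\delta$ on $\mathbb B_t$, with probability at least $1-2e^{-p}$. On the sphere of radius $t\le1$, the mean is $c_0(\sqrt{1+t^2}-1)\ge t^2/4$. If $t$ is a large multiple of $\sqrt\delta$, the objective on this sphere exceeds its value at zero. Convexity then gives $\|\hat\beta\|\le t$.

**Step 2: Comparison with a product law.** Let $\rho=\mathbf Y-B\hat\beta$. By optimality, there is $\mu\in\partial\|\cdot\|_1(\rho)$ with $B^\top\mu=n\tau\hat\beta$. Choose the one of least norm, and put $w=\rho+\delta\mu$.

The vector $w$ determines both $\mu$ and $\rho$: the entry $\mu_i$ is the projection of $w_i/\delta$ onto $[-1,1]$, and $\rho=w-\delta\mu$. Therefore
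$$\mathbf Y=\Psi_B(w):=\rho(w)+\frac{BB^\top\mu(w)}{n\tau}.$$
The map $\Psi_B$ is continuous and piecewise affine. With $I=\{i:|w_i|<\delta\}$, its Jacobian determinant is almost everywhere
$$\tau^{-|I|}Z,\qquad\text{where }Z=\det(B_IB_I^\top/p).$$
Here $B_I$ consists of the rows indexed by $I$, so $Z=0$ if $|I|>p$.

On $\Omega$, using $\|\rho\|_1\le\|\mathbf Y\|_1\le2n$, we have
$$\|w\|^2-\|\mathbf Y\|^2=-2\langle B^\top\mathbf Y,\hat\beta\rangle+\|B\hat\beta\|^2+2\delta\|\rho\|_1+\delta^2\|\mu\|^2\le Cp.$$
So the standard Gaussian density at $\mathbf Y$ is at most $e^{Cp}$ times its value at $w$.

Let $\mathbb Q$ be the law under which $B$ and $w$ are independent standard Gaussians. Apply the area formula to $\Psi_B$ for each fixed $B$. For every Borel event $\mathcal A$ concerning $(B,w)$, this gives
$$\mathbb P(\Omega\cap\mathcal A)\le e^{Cp}\,\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal A}\,\mathbf 1\big\{\|B^\top\mu\|\le C\tau\sqrt{np}\big\}\,\tau^{-|I|}Z\Big].\tag{C.2}$$
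The constant $C$ still does not depend on $\tau$. Since $Z\le\exp(\|B_I\|_F^2/p)$, for $|I|\le p$ and $p\ge16$ we also have
$$\mathbb E_{\mathbb Q}[Z^4\mid w]\le(1-8/p)^{-p|I|/2}\le e^{8p}.\tag{C.3}$$

**Step 3: Many multipliers are interior.** Let $I_0=\{i:|\mu_i|\le1-\tau\}\subset I$. Under $\mathbb Q$, given $w$ with $|I|\le p$, the vector $B^\top\mu$ has law $N(0,\|\mu\|^2I_p)$, where $\|\mu\|^2\ge n/2$. The second indicator in (C.2) thus has conditional mean at most $(C\tau)^p$.

Each index lies in $I\setminus I_0$ with $\mathbb Q$-probability at most $\tau\delta$. Hence $\mathbb E_{\mathbb Q}\tau^{-|I\setminus I_0|}\le(1+\delta)^n\le e^p$. Hölder's inequality and (C.3) yield
$$\mathbb P\big(\Omega\cap\{|I_0|\le p/2\}\big)\le e^{Cp}(C\tau)^{3p/4}\tau^{-p/2}\le(C\tau^{1/4})^p.$$
We now fix $\tau$ so that this is at most $e^{-p}$.

**Step 4: Many residuals are small.** With $\tau$ fixed, (C.2) and (C.3) imply $\mathbb P(\Omega\cap\mathcal A)\le e^{Cp}\mathbb Q(\mathcal A)^{1/2}$. For each power of two $t\in[C_1\delta,1]$, let $J_t=\{i:\delta\le|w_i|\le\delta+t\}$. Its indices satisfy $|\mu_i|=1$ and $|\rho_i|\le t$. Consider the conditions
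$$|J_t|\ge\frac{nt}{20},\qquad\Big\|\sum_{i\in J_t}\mu_ib_i\Big\|\le|J_t|.\tag{C.4}$$
Under $\mathbb Q$, indices belong to $J_t$ independently, each with probability at least $t/10$. Given $w$, the sum in (C.4) has law $N(0,|J_t|I_p)$. Chernoff bounds show that (C.4) fails with $\mathbb Q$-probability at most $2\cdot2^{p/2}e^{-nt/80}$.

Since $nt\ge C_1p$, we may fix $C_1\ge10$ so large that, on $\Omega$, (C.4) holds for all these $t$ except with $\mathbb P$-probability $Ce^{-p}$.

**Step 5: Revealing the vectors $a_i$.** Given $B$, $\mathbf Y$, and the signs, the $a_i$ are independent Gaussians with covariance $\Sigma=I-(1-\kappa)u_\star u_\star^\top$. Put
$$q=\|\Sigma^{1/2}\theta\|=(\|\theta_\perp\|^2+\kappa m^2)^{1/2}\ge\sqrt\kappa\|\theta\|.$$
The sets $I_0$ and $J_t$ are fixed by this conditioning, and each has size at least $p/2\ge C_0k/4$. Choose $C_0$ large enough for Lemma D.2. Except with probability $Ce^{-cp}$,
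$$\sum_{i\in J}|\langle a_i,\theta\rangle|\ge\frac{|J|\,q}8\qquad\text{for all }\theta\text{ and all }J\in\{I_0\}\cup\{J_t\}_t.\tag{C.5}$$
The failure probabilities are summable because $|J_t|\ge nt/20$. An unconditional use of the same lemma gives $G_n(x)\ge\|\theta\|/8$ for all $x$.

**Step 6: Growth.** Let $h=\beta-\hat\beta$. Using $B^\top\mu=n\tau\hat\beta$ and $\mu_i\rho_i=|\rho_i|$, we obtain
$$\mathcal E(x)=\frac\tau2\|h\|^2+\frac1n\sum_{i=1}^nE_i,$$
where
$$E_i=\max\{|\rho_i-\langle b_i,h\rangle|,|\langle a_i,\theta\rangle|\}-\mu_i(\rho_i-\langle b_i,h\rangle)\ge0.$$
For $i\in I_0$, we have $E_i\ge\tau|\langle a_i,\theta\rangle|$. Hence (C.5) gives
$$\mathcal E(x)\ge\frac\tau2\|h\|^2+\frac{\tau\delta q}{16}.\tag{C.6}$$

We next show that $\mathcal E(x)\ge cq^2$ when $q\le32$. This follows from (C.6) if $q\le64C_1\delta$ or $\|h\|\ge q/32$. Otherwise, choose the power of two $t\in(q/64,q/32]$. For $i\in J_t$, we have $E_i\ge|\langle a_i,\theta\rangle|+\mu_i\langle b_i,h\rangle-t$. By (C.4) and (C.5),
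$$\mathcal E(x)\ge\frac{|J_t|}n\Big(\frac q8-\|h\|-t\Big)\ge\frac t{20}\cdot\frac q{16}\ge cq^2.$$
Averaging this bound with (C.6) proves (C.1).

Finally, let $\|x-\hat x\|\ge25$. If $\|\theta\|\ge24$, then $G_n(x)\ge3$, whereas $G_n(\hat x)\le G_n(0)\le2$. Otherwise $\|h\|\ge7$, and (C.6) applies. ∎

### C.3 One-step estimates

From now on, $\kappa\le c_\star$, $d$ is large, and constants may depend on $\varepsilon$ or $A$. We work on the events of Proposition C.1 and of Theorem 3.1 for the loss (3.2) with $R=27$. The latter applies because $\Delta\to0$. Let $\mathcal K=\mathbb B(\hat x,26)\subset\mathbb B_{27}$.

To cover both theorems, consider $G_n+\kappa'\varphi$ for any $\kappa'\in[0,\kappa]$. This function is $\kappa$-weakly convex and has $\hat x$ as a critical point. Since $\nabla F$ and $\nabla\varphi$ are Lipschitz, (3.1) and Young's inequality show, as in Lemma B.1, that its subgradients $g,g'$ at $x,x'\in\mathcal K$ satisfy
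$$\|g-g'\|\le C(\|x-x'\|+\Delta).\tag{C.7}$$
At any $x$, convexity of $G_n$ gives $\langle g,x-\hat x\rangle\ge\mathcal E(x)-\kappa'\min\{\|\theta\|^2,1\}$. By Proposition C.1,
$$\langle g,x-\hat x\rangle\ge\begin{cases}c_\star\|x-\hat x\|^2&\text{if }x\in\mathcal K\text{ and }|m(x)|\le\sqrt\kappa\,\delta,\\ c_\star\kappa\|x-\hat x\|^2&\text{if }x\in\mathcal K\text{ and }\kappa'=0,\\ \tau/2&\text{if }\|x-\hat x\|\ge25.\end{cases}\tag{C.8}$$
The first case uses $\sqrt\kappa\,\delta\|\theta\|\ge m^2$.

For a direction $g$ of this function at $x$, write $\tilde x=x-\lambda g$ and $x^+=x-\eta g$.

**Lemma C.2.** Suppose either that $0<\eta\le\lambda\le1$, in which case set $\iota=0$, or that $\lambda=0$ and $\eta\le\log^{-5}d$, in which case set $\iota=C\sqrt\eta\,\Delta$. The following hold for all $x,y\in\mathcal K$.

1. $\tilde x,x^+\in\mathcal K$, $\|g\|\le C$, and $\|\tilde x-\tilde y\|\le2\|x-y\|$.
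2. $\|x^+-y^+\|^2\le e^{4\kappa\eta}\|x-y\|^2+\eta\iota^2$.
3. $\|x^+-\hat x\|^2\le e^{-\vartheta\eta}\|x-\hat x\|^2+\eta\iota^2$, with $\vartheta=c_\star$ if $|m(\tilde x)|\le\sqrt\kappa\,\delta$, and with $\vartheta=c_\star\kappa$ if $\kappa'=0$.
4. If $\iota\sqrt{2/c_\star}\le\omega\le\sqrt\kappa\,\delta/2$, then a step maps $\mathbb B(\hat x,\omega)$ into itself.

*Proof.* Suppose first that $\lambda>0$. Then $x^+=(1-\eta/\lambda)x+(\eta/\lambda)\tilde x$, and the proximal map is $(1+2\kappa\lambda)$-Lipschitz. This proves claim 2.

If $\|\tilde x-\hat x\|\ge25$, then (C.8) at $\tilde x$ gives $\|\tilde x-\hat x\|\le\|x-\hat x\|$. Together with (C.7), this proves claim 1. In the setting of claim 3, (C.8) gives $\|x-\hat x\|\ge(1+\lambda\vartheta)\|\tilde x-\hat x\|$. Hence $\|x^+-\hat x\|\le(1-\eta\vartheta/2)\|x-\hat x\|$.

Now suppose that $\lambda=0$. Expand the squares and use weak convexity, (C.7), and (C.8):
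$$\begin{aligned}\|x^+-y^+\|^2&\le(1+2\kappa\eta+C\eta^2)\|x-y\|^2+C\eta^2\Delta^2,\\ \|x^+-\hat x\|^2&\le(1-2\vartheta\eta+C\eta^2)\|x-\hat x\|^2+C\eta^2\Delta^2.\end{aligned}$$
Since $\eta\to0$, these prove claims 2 and 3. For claim 1, a step has length at most $C\eta\le1$. When $\|x-\hat x\|\ge25$, it changes the squared distance to $\hat x$ by at most $-\eta\tau+C\eta^2<0$.

In both cases, $x\in\mathbb B(\hat x,\omega)$ implies $|m(\tilde x)|\le\|\tilde x-\hat x\|\le2\omega$. Claim 4 now follows from claim 3. ∎

### C.4 Proof of Theorem 3.5

Set
$$\kappa=\kappa'=\frac{c_\star\varepsilon}{32},\qquad\omega=\delta d^{-\varepsilon/4},\qquad T_0=\frac{2\log d}{c_\star},\qquad j_0=\lceil T_0/\eta\rceil.$$
The hypotheses imply $d\omega^2\ge d^{3\varepsilon/2}/4$ and $\iota\sqrt{T_0+1}=o(\omega)$.

**The spurious minimum.** If $\|x-\hat x\|\le\sqrt\kappa\,\delta$, then (C.1) gives
$$F_n(x)-F_n(\hat x)\ge\mathcal E(x)-\tfrac\kappa2\|\theta\|^2\ge c_\star\|x-\hat x\|^2.$$
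By Chebyshev's inequality, $F_n(0)-F_n(x_\star)\ge\frac12(F(0)-F(x_\star))$ with probability at least $1-C/n$. Since $|F_n(\hat x)-F_n(0)|\le C\sqrt\delta\to0$, part 1 follows.

**One epoch.** Fix the data, a radius $r'\in[0,2]$, and a center $\bar x\in\{0,\hat x\}$. We claim that the following holds with probability at least $1-\exp(-2d^\varepsilon)$ over $\xi$. Every unperturbed trajectory $(y_j)$ with $\|y_0-\bar x-r'\xi\|\le\omega$ satisfies
$$|m(y_j)|\le\sqrt\kappa\,\delta\ \text{ for all }j,\qquad\|y_j-\hat x\|\le\omega\ \text{ for all }j\ge j_0.\tag{C.9}$$

By Lemma C.2, any two trajectories starting in $\mathcal K$ satisfy, for $j\le j_0$,
$$\begin{aligned}\|y_j-y_j'\|&\le e^{2\kappa(T_0+1)}\big(\|y_0-y_0'\|+\iota\sqrt{T_0+1}\big)\\&\le Cd^{\varepsilon/8}\big(\|y_0-y_0'\|+\omega\big).\end{aligned}\tag{C.10}$$

Fix $j\le j_0$. Let $S$ be the set of unit vectors $\xi'$ such that some trajectory from $\bar x+r'\xi'$ has $m(y'_j)\le0$. The reflection $\mathsf R(\beta,\theta)=(\beta,-\theta)$ fixes $\bar x$ and preserves $F_n$, so it maps trajectories to trajectories. Hence $S\cup\mathsf RS$ is the whole sphere, and the closure of each of these sets has measure at least $1/2$.

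By Lévy's concentration inequality [17, Lemma 5.1.7], $\xi$ is within distance $\omega$ of both sets, except with probability $4e^{-cd\omega^2}$. On this event, compare $(y_j)$ with one trajectory having $m(y_j')\le0$ and with one having $m(y_j')\ge0$. By (C.10),
$$|m(y_j)|\le Cd^{\varepsilon/8}\omega=C\delta d^{-\varepsilon/8}.$$
The same argument applies to $m(\tilde y_j)$.

Choose at most $CT_0/\omega\le d$ indices so that every $j\le j_0$ has a chosen index $i$ with $\eta|i-j|\le\omega$. Between two such indices, both $y_j$ and $\tilde y_j$ move by at most $C\omega$. A union bound therefore shows that, except with probability $8de^{-cd\omega^2}\le\exp(-2d^\varepsilon)$,
$$|m(y_j)|,\ |m(\tilde y_j)|\le C\delta d^{-\varepsilon/8}\le\sqrt\kappa\,\delta\qquad\text{for all }j\le j_0.$$
Claim 3 of Lemma C.2 now gives $\|y_{j_0}-\hat x\|^2\le Cd^{-2}+C\iota^2\le\omega^2$. Claim 4 completes the proof of (C.9).

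**All epochs.** The first perturbed point $x_0+r\xi$ is rotation invariant and has norm at most $2$. Condition on its norm and apply (C.9) with $\bar x=0$. Since $K\ge j_0$, the first epoch ends in $\mathbb B(\hat x,\omega)$.

For each later epoch, apply (C.9) with $\bar x=\hat x$ and $r'=r$. Over $\exp(d^\varepsilon)$ epochs, the total failure probability is at most
$$Ce^{-cd}+C/n+\exp(-d^\varepsilon)\le1/d.\qquad∎$$

### C.5 Proof of Theorem 3.6

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that is nondecreasing on $[0,\infty)$, vanishes on $[0,1/4]$, and equals one on $[1/2,\infty)$. Add a scalar variable $\alpha$, and replace the last term of (3.2) by
$$\kappa\chi(\alpha)\big(\varphi(\theta)-1\big)+\frac\nu4(\alpha^2-1)^2,\qquad\nu=\frac{c_\star\kappa}{30A}.$$
Choose $\kappa\le c_\star$ small enough that this expression is $\frac12$-weakly convex.

**Population landscape.** The objective is coercive and even in $\alpha$. Its $\alpha$-derivative is negative on $(0,1)$ and positive on $(1,\infty)$. Thus critical points have $\alpha\in\{0,\pm1\}$, and near these values the variables $x$ and $\alpha$ decouple.

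At $\alpha=0$, the $x$-part has a positive definite Hessian and is minimized at $x=0$, while the curvature in $\alpha$ is $-\nu$. At $\alpha=\pm1$, the $x$-part is $F-\kappa$, and the curvature in $\alpha$ is $2\nu$. So the strict saddles are $(0,0)$ and $(0,\pm1)$, and the global minimizers are the four points $(\pm x_\star,\pm1)$. The assumptions follow as in Appendix C.1, with $\alpha$ as a fourth scalar variable.

**Dynamics.** The $x$-component of any step is a step for $G_n+\kappa'\varphi$, where $\kappa'=\kappa\chi(\tilde\alpha)\in[0,\kappa]$. Thus Lemma C.2 applies throughout.

Suppose that $|\alpha|\le1/8$. The scalar equation $\alpha=\tilde\alpha+\lambda\nu\tilde\alpha(\tilde\alpha^2-1)$ has a solution with $|\tilde\alpha|\le2|\alpha|\le1/4$, where $\chi$ and $\chi'$ vanish. The step therefore decouples; for $\lambda>0$, this uses uniqueness of the proximal point. Hence $\kappa'=0$ and $|\alpha^+|\le e^{2\nu\eta}|\alpha|$.

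With probability at least $1-2e^{-c\sqrt d}$, the initial point has $|\alpha_0|\le d^{-1/4}$. Put $T_1=\log d/(10\nu)$ and $j_1=\lceil T_1/\eta\rceil$. Then $|\alpha_j|\le Cd^{-1/20}\le1/8$ for all $j\le j_1$. Claim 3 of Lemma C.2, with $\kappa'=0$, gives
$$\|x_{j_1}-\hat x\|^2\le Ce^{-c_\star\kappa T_1}+C\iota^2=Cd^{-3A}+C\iota^2=o(\delta^2).$$
Here we used $\delta\ge d^{1-A}/2$ and $\iota\le C\delta/\sqrt{\log d}$. By claim 4, $x_j$ stays in $\mathbb B(\hat x,\sqrt\kappa\,\delta/2)$ for all $j\ge j_1$, whatever the later values of $\alpha_j$.

Thus every iterate satisfies either $|\alpha_j|\le1/8$ or $\|\theta_j\|\le\delta$. In both cases, its distance from the population minimizers is bounded below by a constant. The total failure probability is at most $Ce^{-c\sqrt d}+C/n\le1/d$. ∎
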